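# Distributed Nesterov-like Gradient Algorithms with Partial Projections

Claude

*Autonomous unpublished manuscript*

***Abstract*— The distributed Nesterov-like algorithm of Jakovetić, Moura, and Xavier minimizes a sum of private smooth convex costs over a common constraint set in $O(1/\epsilon)$ iterations. Every node projects onto the set at every iteration. We ask how much a node should project. Let node $j$ move only a fraction $\tau_j$ of the way to its projection. On every connected network, with step size $\alpha$, we show that the worst-case error of node $i$'s feasible estimate after $k$ iterations has the exact order**

$$\frac1{\alpha k^2}+\frac{\alpha^2}{(\max_j\tau_j)^2}+\alpha\max_{j\ne i}\tau_j ,$$

**whenever this quantity is small. If all nodes use the fraction $\epsilon^{1/4}$, all reach accuracy $\epsilon$ in $O(\epsilon^{-7/8})$ iterations, with no additional messages or memory. With constant parameters, the exponent $7/8$ is optimal over all choices of fractions, and over all common convex penalties of the distance to the set. With full projections, no schedule of bounded step sizes and momenta in $[0,1]$ improves on $1/\epsilon$. If only one node projects, that node needs $\Theta(\epsilon^{-3/4})$ iterations.**

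## I. Introduction

Jakovetić, Moura, and Xavier [1] obtained a fast distributed algorithm by applying Nesterov's method to a *clone problem*. There, each node holds a copy of the variable, and a Laplacian penalty discourages disagreement. The clone problem relaxes agreement, but it keeps every copy inside the constraint set $\mathcal Y$. This looks harmless, since all nodes know $\mathcal Y$. We show that it is precisely what limits the algorithm to the convergence time $1/\epsilon$.

The reason is as follows. With step size $\alpha$, the copies differ by order $\alpha$. If all are feasible, then a copy resting on the boundary holds the others at distance of order $\alpha$ from it, where the cost is larger by order $\alpha$. Letting the copies leave $\mathcal Y$ reduces this error. It creates another error, because gradients are now evaluated at infeasible points, but that error is quadratic in the infeasibility.

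We determine this trade-off exactly. Each node moves a fraction of the way to its projection and reports the full projection as its estimate. With the best constant step size, the convergence times are:

| Fractions | Accuracy required at | Convergence time |
|---|---|---|
| All equal to $1$, as in [1] | every node | $\Theta(\epsilon^{-1})$ |
| Best choice: all of order $\epsilon^{1/4}$ | every node | $\Theta(\epsilon^{-7/8})$ |
| Best choice: only node $r$ projects | node $r$ | $\Theta(\epsilon^{-3/4})$ |

We also show that nonlinear versions of the rule cannot improve the second row, and that time-varying step sizes and momenta cannot improve the first.

We now relate these results to earlier work. For algorithms of this type, with one consensus step per iteration and no dual or tracking variables, the best rates we know of are $O(1/k)$ in [1], $O(\log k/k)$ in [2], and $O(1/k)$ in [3] and the recent [4]. References [2] and [4] treat unconstrained problems. Our rate is $O(k^{-8/7})$ at every node, for an arbitrary closed convex constraint set. Methods with inner consensus loops [2], [3], [5] or gradient tracking [6] attain $O(1/k^2)$ up to logarithmic factors. We do not improve on those methods.

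For unconstrained distributed gradient descent, a cost bias of second order in $\alpha$ follows from [7], [8]. The latter uses, as we do, only the local gradients at a solution. For the projected method with a strongly convex total cost, [9] bounds the limiting distance to the solution by $O(\sqrt\alpha)$, and by $O(\alpha)$ on half-spaces. A related harm from averaging after local proximal steps is noted in [10]. Relaxed projections are classical [11], as is the analysis of a quadratic penalty through an optimal multiplier, e.g., [12]. To our knowledge, it has not been observed that weakening the projections improves the convergence exponent.

Section II gives the model and the algorithm, Section III the results and proofs, and Section IV an example. Section V concludes.

We write $\|\cdot\|$ for the Euclidean norm, $P$ for the projection onto $\mathcal Y$, and $\operatorname{dist}(y)=\|y-Py\|$. An $N\times N$ matrix acts blockwise on $x=(x_1,\dots,x_N)\in(\mathbb R^d)^N$, and $\|x\|_Q^2=\langle x,Qx\rangle$. The vector of ones is $\mathbf 1$, the $l$-th unit vector is $e_l$, and $a_+=\max\{a,0\}$.

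## II. Distributed Nesterov-like Algorithm with Partial Projections

### A. Optimization and network models

A network of $N\ge2$ nodes solves

$$\text{minimize } f(y):=\sum_{j=1}^N f_j(y)\quad\text{subject to } y\in\mathcal Y, \tag{1}$$

where only node $j$ knows $f_j$. Fix $L,G,R>0$.

**Assumption 1.**

(a) Each $f_j:\mathbb R^d\to\mathbb R$ is convex, with $L$-Lipschitz gradient.

(b) The set $\mathcal Y$ is closed and convex, and all nodes start from one point $y^0\in\mathcal Y$.

(c) Problem (1) has a solution $y^\star$, of value $f^\star$, with $\|y^0-y^\star\|\le R$ and $\|\nabla f_j(y^\star)\|\le G$ for all $j$.

We need neither compactness of $\mathcal Y$ nor coercive or Lipschitz costs.

**Assumption 2.** The weight matrix is $W=I-Q$, where $Q$ is a weighted Laplacian of a connected undirected graph. The smallest eigenvalue $\eta$ of $W$ is positive.

Thus $W$ is symmetric and stochastic, and $0\preceq Q\preceq(1-\eta)I$. Let $\lambda>0$ be the second smallest eigenvalue of $Q$. The step size condition of [1] reads $0<\alpha\le\eta/L$, and we impose it on all constant step sizes.

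Below, $C$ denotes positive constants that depend only on $W$, and $c$ denotes positive constants that depend only on $W,L,G,R$.

### B. The algorithm

Node $j$ has a fraction $\tau_j\in[0,1]$. Starting from $x_j(0)=y_j(0)=y^0$, it computes, for $k=1,2,\dots$,

$$\begin{aligned}
v_j(k)&=\textstyle\sum_l W_{jl}\,y_l(k-1)-\alpha\nabla f_j(y_j(k-1)),\\
x_j(k)&=(1-\tau_j)\,v_j(k)+\tau_j\,Pv_j(k),\\
y_j(k)&=x_j(k)+\beta_k\,(x_j(k)-x_j(k-1)),\qquad \beta_k=\tfrac{k-1}{k+2}.
\end{aligned}\tag{2}$$

Its estimate is the feasible point $Px_j(k)$. This equals $Pv_j(k)$, so no second projection is needed. When all $\tau_j=1$, (2) is the algorithm of [1].

Define

$$\bar\tau=\max_j\tau_j,\qquad \tau_{-i}=\max_{j\ne i}\tau_j,\qquad \mathcal E_i(k)=\sup\,\big[f(Px_i(k))-f^\star\big].$$

The supremum is over all problems, of any dimension, that satisfy Assumption 1. We assume $\bar\tau>0$.

### C. Derivation of the algorithm

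Put $\kappa_j=\tau_j/(\alpha(1-\tau_j))$ and $h_j=\frac{\kappa_j}2\operatorname{dist}^2$. For $\tau_j=1$, let $h_j$ be the indicator function of $\mathcal Y$. The second line of (2) is the proximal map of $\alpha h_j$. Hence (2) is the accelerated proximal gradient method for the *soft clone problem*

$$\text{minimize }\ \Psi(x):=\sum_j\big[f_j(x_j)+h_j(x_j)\big]+\frac1{2\alpha}\|x\|_Q^2. \tag{3}$$

Without the $h_j$, the objective has a gradient with Lipschitz constant $L+(1-\eta)/\alpha\le1/\alpha$.

We use the standard estimate of [13], [14], in a form that allows any comparison point.

**Lemma 1.** Let the $h_j$ be closed convex functions that vanish on $\mathcal Y$, and let the second line of (2) be the proximal map of $\alpha h_j$. If $\Phi\ge0$ differs from $\Psi$ by a constant, then for every $x^\bullet$,

$$\Phi(x(k))\le2\Phi(x^\bullet)+\frac{2\|x(0)-x^\bullet\|^2}{\alpha k^2}. \tag{4}$$

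If the $f_j$ are $\mu$-strongly convex and $x^\circ$ minimizes $\Psi$, then

$$\|x(k)-x^\circ\|\le\frac{2\|x(0)-x^\circ\|}{\sqrt{\mu\alpha k^2}}. \tag{5}$$

*Proof:* The proximal gradient inequality [13, Lemma 2.3] gives, for all $w$,

$$\Phi(x(k))\le\Phi(w)+\tfrac1{2\alpha}\big(\|y(k-1)-w\|^2-\|x(k)-w\|^2\big).$$

Let $\theta_k=2/(k+1)$, $z(0)=x(0)$, and $z(k)=x(k-1)+(x(k)-x(k-1))/\theta_k$. Then $y(k-1)=(1-\theta_k)x(k-1)+\theta_kz(k-1)$. Take $w=(1-\theta_k)x(k-1)+\theta_kx^\bullet$, use convexity, and divide by $\theta_k^2$:

$$\tfrac{(k+1)^2}4\Phi(x(k))+\tfrac{\|z(k)-x^\bullet\|^2}{2\alpha}\le\tfrac{k^2-1}4\Phi(x(k-1))+\tfrac{\|z(k-1)-x^\bullet\|^2}{2\alpha}+\tfrac{k+1}2\Phi(x^\bullet).$$

Since $\Phi\ge0$, summation gives (4). For (5), take $\Phi=\Psi-\Psi(x^\circ)$ and $x^\bullet=x^\circ$. ∎

## III. Convergence Analysis

### A. The exact worst-case error

**Theorem 1.** Consider algorithm (2) under Assumptions 1 and 2. For every node $i$ and every $k\ge1$:

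(a) if $\alpha\le\bar\tau\min\{\eta/L,\,R/G\}$, then

$$\mathcal E_i(k)\le C\left(\frac{R^2}{\alpha k^2}+\frac{LG^2\alpha^2}{\bar\tau^2}+G^2\alpha\,\tau_{-i}\right);$$

(b) for every $\alpha\le\eta/L$, already in dimension $d\le2$,

$$\mathcal E_i(k)\ge c\,\min\left\{1,\ \frac1{\alpha k^2}+\frac{\alpha^2}{\bar\tau^2}+\alpha\,\tau_{-i}\right\}.$$

A node thus benefits from the strongest projection in the network, and it is harmed only by the projections of *other* nodes.

**Corollary 1.** As $\epsilon\to0$, the least $k$ for which a constant step size guarantees accuracy $\epsilon$ is:

(a) $\Theta(\epsilon^{-1})$ at any node, if at least two nodes project fully;

(b) $\Theta(\epsilon^{-7/8})$, if the fractions are optimized and all nodes must be accurate;

(c) $\Theta(\epsilon^{-3/4})$, if the fractions are optimized and only a given node $r$ must be accurate.

*Proof:* For the upper bounds, use Theorem 1(a) with the following choices:

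- in (a), $\alpha=\epsilon$;
- in (b), $\alpha=\epsilon^{3/4}$ and all $\tau_j=\epsilon^{1/4}$;
- in (c), $\alpha=\epsilon^{1/2}$, $\tau_r=1$, and $\tau_j=0$ for $j\ne r$.

In each case the error is $O(\epsilon)$ for all $k\ge(\alpha\epsilon)^{-1/2}$. Rescaling $\epsilon$ removes the constant.

Conversely, by Theorem 1(b), accuracy $\epsilon$ forces each of the three terms to be $O(\epsilon)$. This gives $\alpha=O(\epsilon)$ in (a) and $\alpha=O(\epsilon^{1/2})$ in (c). In (b), some node has $\tau_{-i}=\bar\tau$, so $\alpha^4=(\alpha^2/\bar\tau^2)(\alpha\bar\tau)^2=O(\epsilon^3)$. The first term then bounds $k$ from below. ∎

*Proof of Theorem 1(a):* We write the clone objective as a sum of nonnegative terms, bound it, and then pass to the true error. The iterates are continuous in $(\alpha,\tau)$. Multiplying both by a factor that increases to $1$, we may therefore assume that all $\tau_j<1$.

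Fix $r$ with $\tau_r=\bar\tau$, and put $\Delta=\alpha G/\bar\tau$. By hypothesis, $\Delta\le R$ and $L\alpha\le\bar\tau$.

**Decomposing the clone objective.** Let

$$g_j=\nabla f_j(y^\star),\qquad p=-\sum_jg_j,\qquad \kappa=\sum_j\kappa_j,\qquad q=p/\kappa.$$

Optimality of $y^\star$ means that $\langle p,y^\star-w\rangle\ge0$ for all $w\in\mathcal Y$. In particular, $P(y^\star+q)=y^\star$. Since $\kappa\ge\bar\tau/\alpha$, we have $\|q\|\le N\Delta$.

The vectors $b_j=g_j+\kappa_jq$ sum to zero and have norm at most $(N+1)G$. Hence there is a unique $u$ with

$$Qu=-b,\qquad u_r=0,$$

and $\|u\|\le CG$. Define

$$\begin{aligned}
D_j(y)&=f_j(y)-f_j(y^\star)-\langle g_j,y-y^\star\rangle,\\
H(y)&=\tfrac12\operatorname{dist}(y)^2-\langle q,y-y^\star\rangle+\tfrac12\|q\|^2\\
&=\tfrac12\|y-Py-q\|^2+\langle q,y^\star-Py\rangle .
\end{aligned}\tag{6}$$

These functions are convex and nonnegative. Their gradients are $L$-Lipschitz and $1$-Lipschitz, respectively, and $D_j(y^\star)=H(y^\star+q)=0$. Set

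$$\Phi(x)=\sum_j\big[D_j(x_j)+\kappa_jH(x_j)\big]+\frac1{2\alpha}\|x-\alpha u\|_Q^2\ \ge0. \tag{7}$$

The difference $\Phi-\Psi$ is affine, with linear part $-\langle b+Qu,x\rangle=0$. So Lemma 1 applies to $\Phi$.

**Bounding the clone error.** Write $\tau'=\tau_{-r}$, and choose

$$x_j^\bullet=y^\star+q+(1-\tau')\,\alpha u_j .$$

Then $\|x_j^\bullet-y^\star\|\le C\Delta$. Hence $\sum_jD_j(x_j^\bullet)\le CL\Delta^2$ and $\|x(0)-x^\bullet\|\le CR$.

Since $u_r=0$, we have $H(x_r^\bullet)=0$, so the strongest projection contributes nothing. For $j\ne r$ we have $\kappa_j\le\tau'/(\alpha(1-\tau'))$, and therefore

$$\kappa_jH(x_j^\bullet)\le\tfrac12\alpha\tau'(1-\tau')\|u_j\|^2 .$$

The last term of (7) at $x^\bullet$ equals $\frac12\alpha\tau'^2\|u\|_Q^2$. Writing $x=x(k)$ and $\Phi=\Phi(x(k))$, we get from (4)

$$\Phi\le C\Big(\frac{R^2}{\alpha k^2}+L\Delta^2+G^2\alpha\,\tau_{-r}\Big). \tag{8}$$

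**Passing to the true error.** We have

$$f(Px_i)-f^\star=\sum_jD_j(Px_i)+\Lambda_i,\qquad \Lambda_i:=\langle p,y^\star-Px_i\rangle. \tag{9}$$

By connectivity, the last term of (7) controls the disagreement. By (6), the term $\kappa_rH(x_r)$ controls the infeasibility. Specifically,

$$\|x_j-x_r\|^2\le C(\alpha\Phi+\alpha^2G^2),\qquad \|x_r-Px_r\|^2\le\frac{4\alpha\Phi}{\bar\tau}+2N^2\Delta^2. \tag{10}$$

Since $P$ is nonexpansive and $L\alpha\le\bar\tau$, it follows that $L\|x_j-Px_i\|^2\le C(\Phi+L\Delta^2)$ for all $i,j$.

A nonnegative function $\phi$ with $\ell$-Lipschitz gradient satisfies $\|\nabla\phi\|^2\le2\ell\phi$, and hence

$$\phi(y)\le2\phi(z)+\ell\|y-z\|^2. \tag{11}$$

Applying this to each $D_j$ gives $\sum_jD_j(Px_i)\le C(\Phi+L\Delta^2)$.

It remains to bound $\Lambda_i$. By (6), $\Lambda_i\le\kappa H(x_i)\le N\kappa_rH(x_i)$. In particular, $\Lambda_r\le N\Phi$. For $i\ne r$ we have $\tau_{-i}=\bar\tau$, and there are two cases.

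- If $\bar\tau\le1/2$, then $\kappa_r\le2\bar\tau/\alpha$. By (11) and (10),
$$\Lambda_i\le N\big(2\Phi+\kappa_r\|x_i-x_r\|^2\big)\le C(\Phi+G^2\alpha\bar\tau).$$
- If $\bar\tau>1/2$, then by (10),
$$\Lambda_i\le\Lambda_r+NG\|x_i-x_r\|\le C(\Phi+G^2\alpha\bar\tau).$$

Combining these bounds with (8), (9), and $\tau_{-r}\le\tau_{-i}$ proves part (a). ∎

For the lower bounds we need two facts, which we state for general schedules.

**Lemma 2.** Let $\beta_k\in[0,1]$ be arbitrary, and put $m(k,n)=\sum_{l=n}^k\beta_n\cdots\beta_{l-1}$, where an empty product equals $1$. Then $m(k,n)$ is nondecreasing in $k$, and $\sum_{n\le k}m(k,n)\le k^2$. Moreover:

(a) Let $s(k)=W\hat s(k-1)+\xi(k)\in\mathbb R^N$, where $\hat s(k)=s(k)+\beta_k(s(k)-s(k-1))$ and $s(0)=\hat s(0)=0$. Let $\bar\xi(n)$ be the mean of the entries of $\xi(n)$. Then

$$\Big|s_i(k)-\sum_{n\le k}m(k,n)\bar\xi(n)\Big|\le C\max_{n\le k}\|\xi(n)\|_\infty .$$

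(b) Run (2) with these momenta and with step sizes $\alpha_n\ge0$. Let the second line be any maps that fix the points of $\mathcal Y$. If $\sum_{n\le k}m(k,n)\alpha_n\le M$, with $M>0$, then $\mathcal E_i(k)\ge c\min\{1,1/M\}$.

*Proof:* The properties of $m$ are immediate.

(a) The sum is exactly the mean of $s(k)$. Consider any other eigenvector of $W$, with eigenvalue $w\in(0,1)$. Let $a$ be the corresponding coordinate of $s$, and $a'$ its latest increment. An unforced step maps $(a,a')$ to $(w(a+\beta a'),\,w(a+\beta a')-a)$. Direct expansion shows that the squared norm $(1-w)a^2+wa'^2$ becomes

$$w\big[(1-w)a^2+w\beta^2a'^2\big].$$

So this norm contracts by $\sqrt w$. An input $\xi$ adds the vector $(\xi,\xi)$, of norm $|\xi|$. Summing a geometric series proves (a).

(b) Take $\mathcal Y=[0,R]$, $y^0=R$, and $f_j(y)=\gamma y$, with $\gamma=\min\{G,R/(2M)\}$. By induction, for $l\le k$,

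$$x_j(l)=v_j(l)=R-\gamma\sum_{n\le l}m(l,n)\alpha_n\in[R/2,R].$$

The error is at least $N\gamma R/2$. ∎

*Proof of Theorem 1(b):* Lemma 2(b) gives $\mathcal E_i(k)\ge c\min\{1,1/(\alpha k^2)\}$. We may therefore assume that $\alpha k^2\ge A$, for a large constant $A=A(W,L)$.

We use two $\mu$-strongly convex problems, both with $y^0=y^\star=0$. Here $\mu\le L/(4N)$ is a small constant that depends only on $W$ and $L$, and it is chosen before $A$.

**The error due to infeasibility.** Suppose that $\tau_{-i}\le1/2$. In the plane, with coordinates $(s,t)$, take

$$\mathcal Y=\{t=0\},\qquad f_j(s,t)=\tfrac\mu2\big[(s-t)^2+s^2+t^2\big]-Gt. \tag{12}$$

Assumption 1 holds, and node $i$ has error $N\mu s_i(k)^2$.

Collect the nodes' coordinates in $s,t\in\mathbb R^N$. Then $\Psi=\mathcal Q(s,t)-G\mathbf 1^\top t$, where $\mathcal Q$ is a positive definite quadratic form on the subspace on which $t_j=0$ whenever $\tau_j=1$. At the minimizer $x^\circ=(s^\circ,t^\circ)$,

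$$\mathcal Q(x^\circ)=\tfrac G2\mathbf 1^\top t^\circ=-\Psi(x^\circ). \tag{13}$$

Put $\omega=\mu+\bar\tau/\alpha$. At the point $s=0$, $t_j=\sigma(1-\tau_j)$, with $\sigma>0$, we have $\mathbf 1^\top t\ge\sigma/2$ and

$$\mathcal Q\le N\mu\sigma^2+\frac{\sigma^2}{2\alpha}\sum_j\big[\tau_j(1-\tau_j)+\tau_j^2\big]\le N\omega\sigma^2 .$$

Taking $\sigma=G/(4N\omega)$ and using (13), we obtain $\mathbf 1^\top t^\circ\ge G/(8N\omega)$.

In the other direction, with $\tau_r=\bar\tau$, connectivity gives

$$\mathcal Q\ge\tfrac\mu2\|t\|^2+\tfrac{\bar\tau}{2\alpha}\big(t_r^2+\|t\|_Q^2\big)\ge\omega\|t\|^2/C .$$

So (13) implies $\|t^\circ\|\le CG/\omega$.

Stationarity in $s$ reads $(Q+2\alpha\mu I)s^\circ=\alpha\mu\,t^\circ$. Hence $\|s^\circ\|\le\|t^\circ\|$, and the mean of $s^\circ$ is half that of $t^\circ$. Each entry of $s^\circ$ differs from this mean by at most $\mu\|t^\circ\|/(L\lambda)$. For $\mu/L$ small enough, depending only on $W$, we conclude that

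$$s_i^\circ\ge\frac G{32N^2\omega},\qquad \|x^\circ\|\le\frac{CG}\omega .$$

For $A$ large, (5) gives $s_i(k)\ge s_i^\circ/2$. Thus

$$\mathcal E_i(k)\ge c/\omega^2\ge c\min\{1,\alpha^2/\bar\tau^2\}. \tag{14}$$

**The error due to another node's projection.** Suppose that $\tau_{-i}\ge2N\mu\alpha$, and choose $l\ne i$ with $\tau_l=\tau_{-i}$. Take $\mathcal Y=[0,\infty)$ and $\sigma=\alpha G/4$. We prescribe the clone solution:

$$x_j^\circ=\sigma\quad(j\ne l),\qquad x_l^\circ=-(1-\tau_l)\sigma .$$

The vector $-(\tau_l\sigma/\alpha)e_l$ is a subgradient of $\sum_jh_j(x_j)$ at $x^\circ$, also when $\tau_l=1$. So $x^\circ$ minimizes $\Psi$ for the costs

$$f_j(y)=\tfrac\mu2y^2+g_jy,\qquad g=-\mu x^\circ-\tfrac1\alpha Qx^\circ+\tfrac{\tau_l\sigma}\alpha e_l .$$

We have $|g_j|\le4\sigma/\alpha=G$ and

$$\sum_jg_j\ge\sigma\Big(\frac{\tau_l}\alpha-N\mu\Big)\ge\frac{\sigma\tau_l}{2\alpha}>0 .$$

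Hence $y^\star=0$, and Assumption 1 holds. For $A$ large, (5) gives $x_i(k)\ge\sigma/2$. Thus

$$\mathcal E_i(k)\ge G^2\alpha\,\tau_{-i}/64. \tag{15}$$

**Combining the bounds.** Note that $2N\mu\alpha\le1/2$. If $\tau_{-i}>1/2$, then (15) applies, and $\alpha^2/\bar\tau^2\le8\alpha\tau_{-i}/L$. If $\tau_{-i}<2N\mu\alpha$, then (14) applies, and $\alpha\tau_{-i}\le2N\mu\alpha^2/\bar\tau^2$. Otherwise both apply. In each case part (b) follows. ∎

### B. Nonlinear rules

One might hope to beat the exponent $7/8$ by letting the fraction depend on the distance to $\mathcal Y$. For example, the nodes could project onto a neighborhood of $\mathcal Y$, or move toward $\mathcal Y$ by at most a fixed length. The next theorem covers both.

**Theorem 2.** Let $\varphi:[0,\infty)\to[0,\infty]$ be closed, convex, and nondecreasing, with $\varphi(0)=0$. Replace the second line of (2), at every node, by the proximal map of $\alpha\,\varphi(\operatorname{dist}(\cdot))$. Then, for all $\alpha\le\eta/L$, all $i$, and all $k\ge1$,

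$$\mathcal E_i(k)\ge c\,k^{-8/7}.$$

The constant is independent of $\varphi$ and $\alpha$, so both may be tuned to the horizon $k$.

*Proof:* As before, we may assume that $\alpha k^2\ge A$, and then $\mathcal E_i(k)\ge c/(\alpha k^2)$. Let $\mu=L/(4N)$.

**A weak rule is biased on a line.** Use (12) with $G/2$ in place of $G$. All nodes have the same objective, so $x_j^\circ=(\rho/2,\rho)$ for all $j$, where $\rho\ge0$ minimizes

$$\tfrac{3\mu}4t^2-\tfrac G2t+\varphi(|t|).$$

For $A$ large, (5) gives $s_i(k)\ge\rho/4$, so $\mathcal E_i(k)\ge c\rho^2$. We may therefore assume that $N\mu\rho\le G/16$.

Then $\zeta:=G/2-3\mu\rho/2$ lies in $[G/4,G/2]$. Optimality of $\rho$ gives $\varphi(t)\ge\varphi(\rho)+\zeta(t-\rho)$ for all $t\ge0$. If $n$ is a unit outer normal to a closed convex set at a point $w$, then $\operatorname{dist}(y)\ge\langle n,y-w\rangle$, with equality at $y=w+\rho n$. Consequently,

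$$\zeta n\ \text{ is a subgradient of }\ \varphi\circ\operatorname{dist}\ \text{ at }\ w+\rho n. \tag{16}$$

**A strong rule is biased at a corner.** Take $\mathcal Y=\{s\ge0,\ t=0\}$ and $y^0=0$. Put $\sigma=\alpha G/12$ and $a=\sigma/(\rho+\sigma)$, and note that $N\mu(\rho+\sigma)\le G/8$. Fix $l\ne i$, and set

$$\begin{aligned}
n_l&=\big(-a,\sqrt{1-a^2}\big),& x_l^\circ&=\rho n_l,\\
n_j&=(0,1),& x_j^\circ&=(\sigma,0)+\rho n_j\qquad(j\ne l).
\end{aligned}$$

By (16), $x^\circ$ minimizes $\Psi$ for the costs

$$f_j(y)=\tfrac\mu2\|y\|^2+\langle g_j,y\rangle,\qquad g_j=-\mu x_j^\circ-\tfrac1\alpha(Qx^\circ)_j-\zeta n_j .$$

Since $\|x_j^\circ-x_l^\circ\|\le\sigma+2\rho a\le3\sigma$, we have $\|g_j\|\le G/8+G/4+G/2\le G$. The first coordinate of $\sum_jg_j$ is at least $\zeta a-N\mu\sigma\ge aG/8$. So $y^\star=0$, and Assumption 1 holds.

If $s_i(k)\ge\sigma/2$, node $i$ has error at least $aG\sigma/16$. Otherwise, (5) and $\|x^\circ\|\le\sqrt N(\rho+\sigma)$ give

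$$\frac1{\alpha k^2}\ge\frac{\mu a^2}{16N}\ge c\,a\sigma ,$$

where the last step uses the bound on $\rho+\sigma$. In both cases $\mathcal E_i(k)\ge c\,a\sigma$. Altogether,

$$\mathcal E_i(k)\ge c\max\Big\{\frac1{\alpha k^2},\ \rho^2,\ \frac{\alpha^2}{\rho+\alpha}\Big\}.$$

Comparing $\rho$ with $\alpha^{2/3}$ shows that one of the last two terms is at least $c\alpha^{4/3}$. Finally, $\max\{1/(\alpha k^2),\alpha^{4/3}\}\ge k^{-8/7}$. ∎

### C. Full projections with time-varying parameters

We now show that retuning the algorithm of [1] cannot reproduce the gain from partial projections.

**Theorem 3.** There is $K_0=K_0(W,L)$ with the following property. Let $K\ge K_0$, and run (2) with all $\tau_j=1$ and with any predetermined step sizes $\alpha_k\in[0,1/L]$ and momenta $\beta_k\in[0,1]$. Then $\mathcal E_i(K)\ge c/K$ at every node.

The schedules may depend on $K$ and need not be monotone. In the proof, two nodes press on opposite walls of a thin wedge. Both walls push in the same direction along the axis, and this drives the whole network away from the solution.

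*Proof:* Let $M=\sum_{n\le K}m(K,n)\alpha_n\le K^2/L$. If $M\le K$, apply Lemma 2(b). Suppose that $M>K$, and set

$$\theta=\frac1{\sqrt{128}\,K},\qquad B=2\theta GM,\qquad \delta=4\theta B=\frac{GM}{16K^2},\qquad \gamma=\frac{\theta G}{4N}.$$

Take $y^0=0$ and

$$\mathcal Y=\{(s,t):|t|\le\delta+\theta s\},\qquad f_j(s,t)=\psi(s)-g_jt .$$

Here $g=G(e_1-e_2)$, $\psi(0)=0$, and $\psi'(s)=\min\{Ls_+,\gamma\}$. Then $f=N\psi(s)$, the origin is a solution, and Assumption 1 holds.

**The iterates avoid the apex.** We show by induction that $|s_j(k)|\le B$ for all $j$ and all $k\le K$. Suppose that this holds before time $k$. By feasibility, $|t_j|\le2\delta$ at those times. For $K$ large, the point $v_j(k)=(s',t')$ therefore satisfies

$$|s'|\le3B+\gamma/L\le4B,\qquad |t'-\alpha_kg_j|\le6\delta .$$

Thus $0\le\delta+\theta s'\le2\delta$. If $v_j(k)$ violates one of the two half-plane constraints, its projection onto that half-plane lies in $\mathcal Y$. Hence $P$ increases the first coordinate by

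$$\nu_j(k)=\frac\theta{1+\theta^2}\big(|t'|-\delta-\theta s'\big)_+ ,$$

and

$$\begin{aligned}
0\le\nu_j(k)&\le\theta(\alpha_kG+6\delta)&&\text{for all }j,\\
\nu_j(k)&\ge\tfrac\theta2(\alpha_kG-8\delta)&&\text{for }j=1,2.
\end{aligned}\tag{17}$$

The vector $s(k)$ obeys the recursion of Lemma 2(a), with $\xi_j(k)=\nu_j(k)-\alpha_k\psi'(\hat s_j(k-1))$. Since $\delta\le G/(16L)$, we have $|\xi_j(n)|\le2\theta G/L$ for $n\le k$. By (17),

$$-\gamma M\le\sum_{n\le k}m(k,n)\bar\xi(n)\le\theta(GM+6\delta K^2)=\tfrac{11}8\theta GM .$$

So $|s_j(k)|\le\frac{11}8\theta GM+C\theta G/L$. Since $M>K$, this is at most $B$ for $K$ large, which completes the induction.

**The drift accumulates.** The lower bound in (17) gives

$$\sum_{n\le K}m(K,n)\bar\xi(n)\ge\frac\theta N\big(GM-8\delta K^2\big)-\gamma M=\gamma M .$$

By Lemma 2(a), $s_i(K)\ge\gamma M-C\theta G/L\ge\frac34\gamma M$ for $K$ large. Since $\psi(s)\ge\gamma s-\gamma^2/(2L)$, the error at node $i$ is at least $N\gamma^2M/2\ge c/K$. ∎

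**Remark.** All results are for a fixed network, and we have not optimized the dependence of the constants on $W$. Theorems 1(b) and 2 concern parameters that stay constant during a run. They do not exclude further gains from varying both the fractions and the step size in time.

## IV. Example

The last term of Theorem 1 can be seen in closed form. Take two nodes with $W_{12}=1/4$, and

$$\mathcal Y=[0,\infty),\qquad f_1(y)=(1+\gamma)y,\qquad f_2(y)=-y,\qquad \gamma>0 .$$

The solution of (1) is $y^\star=0$. Let $\tau_1>0$. If the clone solution has $x_2^\circ\ge0$, stationarity in (3) gives $x_2^\circ-x_1^\circ=4\alpha$ and $x_1^\circ=-\gamma/\kappa_1$. Otherwise $Px_2^\circ=0$. The error of node 2 at the clone solution is therefore

$$\gamma\,\big(4\alpha-\gamma/\kappa_1\big)_+ .$$

This does not depend on node 2's own fraction. If node 1 projects fully, the error is $4\gamma\alpha$. If node 1 projects partially, the error is at most $4\alpha\tau_1/(1-\tau_1)$ for every $\gamma$, and this value is attained at $\gamma=2\alpha\kappa_1$.

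## V. Conclusion

We determined how the worst-case error of the distributed Nesterov-like algorithm depends on the amount by which each node projects. Full projections force a convergence time of order $1/\epsilon$, even with time-varying step sizes and momenta. Moving a fraction $\epsilon^{1/4}$ of the way to the set reduces this to $\epsilon^{-7/8}$ at every node, with feasible estimates and unchanged communication. With constant parameters, no other choice of fractions, and no other common convex penalty of the distance, gives a better exponent. A node that is the only one to project reaches accuracy $\epsilon$ in order $\epsilon^{-3/4}$ iterations.
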